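# When Is More Noise Enough? A Sharp Threshold for Fairness by Label Flipping and Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Wang proposed inserting label noise so that equalized odds, enforced on the resulting labels, also holds on the true labels. We determine how far this idea can go. Suppose there are $K$ classes, group $z$ has symmetric noise rate $e_z$, and the class odds of any two groups differ by a factor of at most $\Lambda>1$. Flipping and resampling can deliver the guarantee for all such base rates if and only if

$$\max_{n_z\in\mathbb Z_{\ge0},\ \sum_z n_z=K}\ \prod_z\Big(1+\frac{(\Lambda-1)\,n_ze_z}{K-1}\Big)<\Lambda .$$

Below this threshold, a linear program yields a pre-processing that preserves both the set of fair classifiers and their ranking by accuracy. At or above it, an explicit example defeats every pre-processing, even one that knows all the parameters. For two classes and two groups we also compute the exact unfairness that must remain. The main tool is a sharp bound on the spectral radius of a nonnegative matrix in terms of its cycle products.

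## 1 Introduction

A fairness constraint imposed on noisy labels need not hold on the true ones. Liu and Wang [1] suggested raising the noise rate of the cleaner group until the rates agree, resampling, and running an unmodified fair learner. This is attractive because the data are treated once and the learner needs no noise model. We ask when any method of this kind can succeed. Three observations lead to the answer.

**Observation I: The quantity to balance is the posterior.** Fairness transfers when the new label carries the same information about the true label in every group. Equal positive noise rates achieve this only if the base rates are also equal.

**Observation II: Inserting noise can only mix posteriors.** Each group has a cone of posteriors that it can reach, and a repair exists exactly when these cones share an interior point. Balancing the noise rates shrinks a cone, so it can destroy a repair that was available.

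**Observation III: The obstruction can involve many groups at once.** Every pair of groups may be repairable while the population is not. The worst case is governed by the spectral radius of a matrix of base-rate ratios.

Our contributions are as follows.

- We characterize the pre-processings that transfer equalized odds. Whenever one exists, the accuracy objective can be transferred too (Theorem 3).
- We find the exact threshold for all numbers of classes and groups and all noise rates (Theorem 5). This is our main result.
- We bound the unfairness that remains beyond the threshold, and compute it exactly in the binary two-group setting of [1] (Theorem 7).
- We give the exact thresholds without resampling, with neighbors' labels, with extra output labels, and for arbitrary noise patterns (Theorems 8 and 9).

Proofs are in the Appendix.

### 1.1 Related work

The closest result is Theorem 6 of [1], which asserts that equal noise rates transfer equalized odds [2] for two classes and two groups. Section 3.1 shows that it needs equal base rates. Blum and Stangl [3] study recovery from biased labels when base rates are equal, and Fogliato et al. [4] bound fairness metrics under label noise. Wang, Liu and Levy [5] correct the learner's constraints, an approach outside the scope of our lower bounds. Van Rooyen [6] studies how noise degrades decision problems under fairness constraints.

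Equality of posteriors across groups is known as sufficiency. Its conflict with equal error rates is due to Chouldechova [7] and Kleinberg et al. [8]. Canetti et al. [9] study equalizing binary predictive values by randomization and deferral, which is close to the binary geometry used here. Describing a channel by its posteriors is standard [10, 11]. We know of no earlier sharp threshold for multiple classes and groups.

Our spectral lemma extends Ostrowski's bound for nearly triangular matrices [12], replacing bounds on the entries on each side of the diagonal by a condition on cycles. We also use diagonal scaling [13] and policy improvement [14], and prove the forms we need.

## 2 Preliminaries

An example has features $X$, a true label $Y\in[K]$ and a group $Z\in[G]$, where $K,G\ge2$. Every group has positive probability and base rates $\pi_z(y)=\mathbb P(Y=y\mid Z=z)>0$. The *disparity* of the base rates is

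$$\max_{z,z',y,y'}\ \frac{\pi_z(y)\,\pi_{z'}(y')}{\pi_z(y')\,\pi_{z'}(y)} .$$

**Noise model.** The noisy label satisfies $\mathbb P(\tilde Y=j\mid Y=y,Z=z,X)=T_z(y,j)$, with $T_z$ invertible. The noise is *symmetric* if $T_z$ has diagonal entries $1-e_z$ and off-diagonal entries

$$u_z:=e_z/(K-1)\in[0,1/K).$$

For $K=G=2$ this is the fairness model of [1].

**Pre-processing.** Any sequence of flipping, subsampling and reweighting steps based on labels and groups has the following form, up to normalization.

**Definition 1.** A *pre-processing* is a family of nonnegative $K\times K$ matrices $Q_z$ with row sums at most one. An example with $Z=z$ and $\tilde Y=j$ receives the label $\hat Y=l$ with probability $Q_z(j,l)$. With the remaining probability it is discarded. The matrices may depend on the whole law of $(Y,\tilde Y,Z)$.

**Fairness.** For a classifier $h$ and an output class $i$, put $r_z(y)=\mathbb P(h(X)=i\mid Y=y,Z=z)$. The *violation* of $h$ is the maximum of $\|r_z-r_{z'}\|_\infty$ over $i,z,z'$. The classifier is *fair* if its violation is zero. It *looks fair* if $h(X)$ and $Z$ are independent given $\hat Y$ among the retained examples.

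**Definition 2.** A pre-processing is *sound* if, for every feature distribution, every classifier that looks fair is fair. An instance $(\pi_z,T_z)_z$ is *repairable* if it has a sound pre-processing.

Every family of vectors $r_z\in[0,1]^K$ can occur. To see this, let $X$ contain $(Y,Z)$ and an independent uniform variable. Let $h$ output class 1 with probability $r_Z(Y)$ and class 2 otherwise.

**Notations.** Vector inequalities are entrywise, $\rho$ is the spectral radius, and $\kappa_z=(1-e_z)/e_z$. The joint law of $(Y,\tilde Y)$ in group $z$ is $J_z=\operatorname{diag}(\pi_z)T_z$, and the group's *posterior cone* is $C_z=J_z\mathbb R_{\ge0}^K$. For symmetric noise, $T_z^{-1}=(I-u_z\mathbf 1\mathbf 1^\top)/(1-Ku_z)$, so

$$b\in C_z\iff b_y\ \ge\ u_z\,\pi_z(y)\sum_j\frac{b_j}{\pi_z(j)}\quad\text{for all }y. \tag{1}$$

The interior of $C_z$ is given by the strict inequalities.

## 3 Equalizing posteriors transfers fairness and accuracy

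Let $P_z(y,l)=\mathbb P(Y=y\mid \hat Y=l,Z=z)$ among the retained examples.

**Theorem 3.**

1. A pre-processing is sound if and only if all the $P_z$ are defined and equal to one invertible matrix.
2. An instance is repairable if and only if $C_1,\dots,C_G$ have a common interior point.
3. Every repairable instance has a pre-processing under which a classifier looks fair exactly when it is fair. It can be chosen so that, on fair classifiers, accuracy against $\hat Y$ is a strictly increasing affine function of accuracy against $Y$ on the original population.

By part 3, the clean and the processed problems with exact fairness constraints have the same solutions over every hypothesis class.

### 3.1 Does equalizing noise rates suffice?

**Example 4.** Take two classes, with positive base rates $1/5$ and $1/2$ in groups 1 and 2. Let $(e_1,e_2)=(0.2,0.4)$, the rates used in the main fairness experiment of [1]. The reachable posteriors of the positive class form the intervals $[1/17,1/2]$ and $[2/5,3/5]$. These overlap, so the instance is repairable.

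Now raise $e_1$ to $0.4$, and resample so that the two labels are equally frequent in each group. The posteriors become $(1/7,3/11)$ in group 1 and remain $(2/5,3/5)$ in group 2. Write $f_z(t)=\mathrm{FPR}_z+t(\mathrm{TPR}_z-\mathrm{FPR}_z)$. A classifier looks fair when $f_1(1/7)=f_2(2/5)$ and $f_1(3/11)=f_2(3/5)$, that is, when

$$f_1(t)=f_2\big((9+77t)/50\big).$$

Its accuracy on the new labels increases with the slope of $f_2$. Since $f_2(0)\ge0$ and $f_1(1)\le1$, this slope is at most $50/86$. When all rates are attainable, the constrained optimum is therefore

$$(\mathrm{FPR}_1,\mathrm{TPR}_1)=(9/86,\,1),\qquad(\mathrm{FPR}_2,\mathrm{TPR}_2)=(0,\,50/86).$$

This classifier looks exactly fair, but its true positive rates differ by about $0.42$.

The derivation in [1] resamples on the noisy label and then continues to use the original rates $e_z$. Such resampling changes $\mathbb P(\tilde Y\mid Y,Z)$ and leaves the posteriors unchanged. By Theorem 3, the conclusion of [1, Theorem 6] holds at a positive noise rate exactly when the base rates agree.

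## 4 Repair is possible up to a sharp threshold

For $\Lambda>1$ define

$$\Phi(u_1,\dots,u_G)=\max\Big\{\prod_{z=1}^G\big(1+(\Lambda-1)n_zu_z\big):\ n_z\in\mathbb Z_{\ge0},\ \sum_zn_z=K\Big\}.$$

**Theorem 5.** Fix symmetric noise rates $e_1,\dots,e_G$. Every instance of disparity at most $\Lambda$ is repairable if and only if $\Phi(u_1,\dots,u_G)<\Lambda$.

For $K=G=2$ the condition is $\Lambda e_1e_2<(1-e_1)(1-e_2)$. For $G\ge K$ groups with a common rate $e$, the maximum is attained with all $n_z\le1$, and the condition is

$$e<(K-1)\,\frac{\Lambda^{1/K}-1}{\Lambda-1}.$$

The right side equals $1/(1+\sqrt\Lambda)$ for two classes and tends to $\ln\Lambda/(\Lambda-1)$ as $K\to\infty$.

**The extremal example.** Split the classes into consecutive blocks $S_1,\dots,S_G$, possibly empty, whose sizes $n_z$ attain $\Phi$. The *staircase* base rates are

$$\pi_z(y)\ \propto\ \begin{cases}\Lambda&y\in S_1\cup\dots\cup S_z,\\ 1&\text{otherwise.}\end{cases}\tag{2}$$

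For instance, take base rates proportional to $(8,1,1)$, $(8,8,1)$ and $(8,8,8)$, with $e_z=0.3$. Any two groups are repairable, since $2.05\cdot3.1<8$. The three together are not, since $2.05^3>8$.

The harder direction is that no base rates are worse than the staircase. It rests on the next lemma. A *simple cycle* of a matrix $R$ is a list of distinct indices $i_1,\dots,i_\ell$ with $\ell\ge1$. Its product is $R(i_1,i_2)R(i_2,i_3)\cdots R(i_\ell,i_1)$.

**Lemma 6.** Let $0<a<c$ and $w_1,\dots,w_m\ge0$. Let $R$ be a nonnegative $m\times m$ matrix in which every simple cycle of length $\ell$ has product at most $ac^{\ell-1}$. If

$$\prod_{i=1}^m\big(1+(c-a)w_i\big)<c/a,$$

then $\rho(R\operatorname{diag}(w))<1$.

### 4.1 How much unfairness remains beyond the threshold?

For a pre-processing, consider the largest violation among classifiers that look fair. The *floor* of an instance is the infimum of this quantity over all pre-processings.

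**Theorem 7.**

1. Let $\Gamma$ be the minimum of $\max_z\|p_z-p_1\|_1$ over probability vectors $p_z\in C_z$. The floor is at least $\Gamma/(2+2\Gamma)$. It is positive for the staircase whenever $\Phi>\Lambda$.
2. Let $K=G=2$, and let $g$ be the distance between the two intervals of reachable posteriors. The floor is exactly $g/(1+g)$. For positive symmetric noise rates and $\Lambda\ge\kappa_1\kappa_2$, its maximum over base rates of disparity at most $\Lambda$ is
$$\tfrac12\Big(1-\sqrt{\kappa_1\kappa_2/\Lambda}\Big).$$

In Example 4, balancing the noise rates raises the floor from $0$ to $7/62$. No later flipping or resampling of the balanced labels can undo this.

### 4.2 What changes under other rules?

The method of [1] also reads the labels of two nearest neighbors that share the example's true label. We model this by $k$ noisy labels that are independent of each other and of $X$ given $(Y,Z)$. The setting of [1] corresponds to $k=3$.

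**Theorem 8.** Fix symmetric noise with $u_1\le\dots\le u_G$. In each case, the stated condition is necessary and sufficient for success on all base rates of disparity at most $\Lambda$.

1. *Flipping only.* Soundness without discarding examples is achievable if and only if $u_G\,(1+(K-1)\Lambda)<1$.
2. *Neighbors' labels.* If the pre-processing may read $k$ labels, soundness is achievable if and only if $\Phi(u_1^{(k)},\dots,u_G^{(k)})<\Lambda$, where
$$u_z^{(k)}=\frac{u_z^k}{(1-e_z)^k+(K-1)u_z^k}.$$
3. *Extra labels.* If $\hat Y$ may range over any finite set, looking fair can be made equivalent to being fair if and only if the two-group condition $\Phi(u_1,u_G)<\Lambda$ holds.

Symmetry of the noise can also be dropped.

**Theorem 9.** Fix $e_z\in(0,1/2)$. Every instance with disparity at most $\Lambda$ and $T_z(y,y)\ge1-e_z$ for all $y,z$ is repairable if and only if

$$\prod_{z\in S}\kappa_z>\Lambda^{|S|-1}\qquad\text{for all }S\subseteq[G]\text{ with }2\le|S|\le K.$$

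## 5 Finding the repair without true labels

As in [1, 15], agreements between neighbors supply the missing information. For symmetric noise, one neighbor suffices. Let $O_z=T_zJ_z$ be the joint law of two noisy labels in group $z$.

- **Step 1.** Recover $u_z$ from the agreement rate $\operatorname{tr}O_z=\frac1K+(1-\frac1K)(1-Ku_z)^2$. Then compute $J_z=T_z^{-1}O_z$ and the overall class distribution $\bar\pi$.
- **Step 2.** Solve the linear system $J_z^{-1}b\ge\mathbf 1$, $z\in[G]$. If it is infeasible, the instance is not repairable.
- **Step 3.** Choose $\alpha>0$ and then $\gamma>0$ small enough that the following matrices are nonnegative with row sums at most one:
$$Q_z=\gamma J_z^{-1}\big(b\mathbf 1^\top+\alpha\operatorname{diag}(\bar\pi)\big).\tag{3}$$

The guarantee degrades continuously under estimation error and constraint slack. Write $\|\cdot\|_1$ for the largest absolute column sum of a matrix.

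**Proposition 10.** Let $P$ be an invertible column-stochastic matrix with $\|P_z-P\|_1\le\eta$ for all $z$. If a classifier has violation at most $\delta$ with respect to $\hat Y$, its true violation is at most $\|P^{-1}\|_1(\delta+\eta)$.

## 6 Numerical illustration

The table evaluates the thresholds on a common noise rate $e$, for $G\ge K$.

| $K$ | $\Lambda$ | Flipping only | Flipping and resampling | Also reading two neighbors |
|---|---|---|---|---|
| 2 | 4 | 0.200 | 0.333 | 0.442 |
| 2 | 16 | 0.059 | 0.200 | 0.386 |
| 2 | 100 | 0.010 | 0.091 | 0.317 |
| 10 | 4 | 0.243 | 0.446 | 0.801 |
| 10 | 16 | 0.062 | 0.192 | 0.728 |
| 10 | 100 | 0.010 | 0.053 | 0.624 |

## 7 Concluding remarks

Noise insertion can transfer equalized odds under unequal base rates, for any number of classes and groups, provided it balances posteriors. Theorem 5 gives the exact limit of this approach.

Our results are at the population level. The lower bounds concern methods that use features only to find neighbors and that leave the learner's constraint unchanged. We have determined the floor exactly only for $K=G=2$, and its value in general remains open.

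## A Omitted Proofs

Put $A_z=J_zQ_z$. Its entry $(y,l)$ is the probability, within group $z$, that an example has $Y=y$ and is retained with label $l$. The columns of $A_z$ lie in $C_z$. Conversely, any family of matrices with columns in the respective cones arises in this way, up to a common positive factor.

If column $l$ is nonzero, its normalization $p_{z,l}$ is column $l$ of $P_z$. The outcome of the pre-processing is independent of $X$ given $(Y,Z)$, so

$$\mathbb P(h(X)=i\mid\hat Y=l,Z=z)=r_z^\top p_{z,l}.\tag{4}$$

### A.1 Proof for Theorem 3

*Part 1.* Suppose some $A_z$ is singular. Choose $v$ with $v^\top A_z=0$ and $\|v\|_\infty=1/2$. Set $r_z=\frac12\mathbf 1+v$, and set $r_{z'}=\frac12\mathbf 1$ for the other groups. Every defined rate in (4) equals $1/2$. This classifier looks fair and has violation $1/2$.

A sound pre-processing therefore has every $P_z$ defined and invertible. For $v\in\mathbb R^K$ and small $\varepsilon>0$, set

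$$v_z^\top=v^\top P_1P_z^{-1},\qquad r_z=\tfrac12\mathbf 1+\varepsilon v_z.\tag{5}$$

Then $r_z^\top P_z$ does not depend on $z$, so the classifier looks fair. Soundness gives $v_z=v$ for every $v$, and hence $P_z=P_1$. Conversely, if all $P_z$ equal one invertible matrix, (4) shows that looking fair and being fair are equivalent.

*Parts 2 and 3.* For a sound pre-processing, the columns of $P_1$ form a basis contained in every $C_z$. Their sum is a common interior point.

Conversely, let $b$ be a common interior point. Then $b>0$ and $J_z^{-1}b>0$ for every $z$, so (3) is a pre-processing for suitable $\alpha,\gamma>0$. It gives $A_z=\gamma A$ for all $z$, where $A=b\mathbf 1^\top+\alpha\operatorname{diag}(\bar\pi)$. We have

$$\det A=\Big(1+\sum_y\frac{b_y}{\alpha\bar\pi(y)}\Big)\prod_y\alpha\bar\pi(y)>0,$$

so part 1 applies.

A fair classifier has the same confusion matrix $H(y,l)=\mathbb P(h(X)=l\mid Y=y)$ in every group. Its accuracy against $\hat Y$ is

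$$\frac{\sum_{y,l}A(y,l)H(y,l)}{\sum_{y,l}A(y,l)}=\frac{\mathbf 1^\top b+\alpha\,\mathbb P(h(X)=Y)}{K\,\mathbf 1^\top b+\alpha}.\qquad\blacksquare$$

### A.2 Proof for Lemma 6

**Scaling fact.** If every simple cycle of a nonnegative matrix $B$ has product at most one, there is $x>0$ with $B(i,j)x_j\le x_i$ for all $i,j$.

To see this, let $x_i$ be the largest product along a walk starting at $i$, where the empty walk has product one. Deleting a cycle from a walk does not decrease its product, so the maximum exists. Prefixing an edge to an optimal walk gives the inequality.

We prove the lemma by induction on $m$. The hypothesis implies $1+(c-a)w_m<c/a$, so $aw_m<1$. This settles $m=1$. Let $m>1$.

*Normalization.* Multiply the last row of $R$ by $c/a$, and divide the whole matrix by $c$. Every simple cycle of the result has product at most one. Apply the scaling fact and replace $R(i,j)$ by $R(i,j)x_j/x_i$. This preserves the cycle products and $\rho(R\operatorname{diag}(w))$. We may therefore assume

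$$R(i,j)\le c,\qquad R(m,j)\le a\qquad\text{for all }i,j.$$

*A smaller matrix.* Define

$$t=\frac{acw_m}{1-aw_m},\qquad R'(i,j)=R(i,j)+t\quad(i,j<m).$$

We claim that $R'$ satisfies the cycle condition with constants $a+t$ and $c+t$. Let $s_1,\dots,s_\ell\le c$ be the entries of $R$ along a simple cycle that avoids $m$. If some $s_i\le a$, then clearly $\prod_i(s_i+t)\le(a+t)(c+t)^{\ell-1}$.

Otherwise write $s_i=a^{\theta_i}c^{1-\theta_i}$ with $\theta_i\in[0,1]$. The cycle condition for $R$ says that $\sum_i\theta_i\ge1$. Hölder's inequality gives $s_i+t\le(a+t)^{\theta_i}(c+t)^{1-\theta_i}$. Hence

$$\prod_i(s_i+t)\le(c+t)^\ell\Big(\frac{a+t}{c+t}\Big)^{\sum_i\theta_i}\le(a+t)(c+t)^{\ell-1},$$

which proves the claim.

The new constants still differ by $c-a$, and

$$\frac{c+t}{a+t}=\frac{c/a}{1+(c-a)w_m}>\prod_{i<m}\big(1+(c-a)w_i\big).$$

By induction, $\rho(R'\operatorname{diag}(w_1,\dots,w_{m-1}))<1$.

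*Elimination.* Suppose $\rho(R\operatorname{diag}(w))\ge1$. By the Perron–Frobenius theorem, there is a nonzero $v\ge0$ with $v\le R\operatorname{diag}(w)v$. The last row gives

$$v_m\le\frac{a}{1-aw_m}\sum_{j<m}w_jv_j.$$

In particular, $(v_1,\dots,v_{m-1})\ne0$. For $i<m$,

$$v_i\le\sum_{j<m}R(i,j)w_jv_j+cw_mv_m\le\sum_{j<m}R'(i,j)w_jv_j.$$

Iterating this inequality shows that the powers of $R'\operatorname{diag}(w_1,\dots,w_{m-1})$ do not tend to zero, a contradiction. $\blacksquare$

### A.3 Proof for Theorem 5

*Sufficiency.* Assume $\Phi<\Lambda$. For each map $\sigma:[K]\to[G]$, define

$$N_\sigma(y,j)=u_{\sigma(y)}\,\frac{\pi_{\sigma(y)}(y)}{\pi_{\sigma(y)}(j)}.$$

By (1) and Theorem 3, it suffices to find one vector $b$ with $b>N_\sigma b$ for all $\sigma$.

We first show that $\rho(N_\sigma)<1$. Put

$$R(z,z')=\max_y\frac{\pi_{z'}(y)}{\pi_z(y)}.\tag{6}$$

On a simple cycle of length $\ell$, let $y^*$ attain the maximum for the first edge. By the disparity bound, every other edge satisfies $R(z,z')\le\Lambda\,\pi_{z'}(y^*)/\pi_z(y^*)$. The ratios at $y^*$ telescope, so the cycle has product at most $\Lambda^{\ell-1}$.

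Factor $N_\sigma=UV$, where $U(y,z)=\mathbf 1[\sigma(y)=z]\,u_z\pi_z(y)$ and $V(z,j)=1/\pi_z(j)$. With $w_z=|\sigma^{-1}(z)|\,u_z$,

$$(VU)(z,z')=u_{z'}\sum_{y\in\sigma^{-1}(z')}\frac{\pi_{z'}(y)}{\pi_z(y)}\le R(z,z')\,w_{z'}.$$

Lemma 6 with $a=1$ and $c=\Lambda$ now gives

$$\rho(N_\sigma)=\rho(VU)\le\rho(R\operatorname{diag}(w))<1.$$

Consequently $(I-N_\sigma)^{-1}=\sum_{n\ge0}N_\sigma^n\ge I$. Let $b_\sigma=(I-N_\sigma)^{-1}\mathbf 1$, and choose $\sigma$ to maximize $\mathbf 1^\top b_\sigma$. Since row $y$ of $N_\tau$ depends only on $\tau(y)$, some $\tau$ maximizes all coordinates of $N_\tau b_\sigma$ simultaneously. Then $d=(N_\tau-N_\sigma)b_\sigma\ge0$, and

$$b_\tau-b_\sigma=(I-N_\tau)^{-1}d\ge d.$$

The choice of $\sigma$ forces $d=0$. Therefore $b_\sigma=\mathbf 1+N_\tau b_\sigma>N_{\sigma'}b_\sigma$ for every $\sigma'$.

*Necessity.* Take the staircase (2). The ratio of any two of its base-rate vectors takes at most two values, which differ by a factor $\Lambda$. Its disparity is thus at most $\Lambda$.

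Let $b\neq0$ lie in every $C_z$, so that $b\ge0$. Put

$$\beta_z=\sum_{y\in S_z}b_y,\qquad m_z=\frac1\Lambda\sum_{i\le z}\beta_i+\sum_{i>z}\beta_i\quad(0\le z\le G).$$

All $m_z$ are positive, and $m_0=\Lambda m_G$. For $y\in S_z$, inequality (1) reads $b_y\ge u_z\Lambda m_z$. Summing over $S_z$ gives

$$m_{z-1}=m_z+(1-1/\Lambda)\beta_z\ \ge\ \big(1+(\Lambda-1)n_zu_z\big)m_z.$$

Multiplying over $z$ yields $\Lambda\ge\Phi$. If $b$ is a common interior point, the inequality is strict for each nonempty block, so $\Lambda>\Phi$.

Thus the staircase is not repairable when $\Phi\ge\Lambda$. When $\Phi>\Lambda$, its cones meet only at the origin. $\blacksquare$

### A.4 Proof for Theorem 7

If some $A_z$ is singular, Section A.1 gives violation $1/2$, which is at least both claimed lower bounds. For the lower bounds we may therefore assume that every $P_z$ is invertible.

*Part 1.* Choose $z$ with $\|p_{1,1}-p_{z,1}\|_1\ge\Gamma$, and let $v$ be the sign vector of this difference. The vectors in (5) satisfy

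$$(v_z-v)^\top p_{z,1}=v^\top(p_{1,1}-p_{z,1})\ge\Gamma.$$

Hence $D:=\max_{z'}\|v_{z'}-v\|_\infty\ge\Gamma$. Taking $\varepsilon=1/(2+2D)$ in (5) keeps all rates in $[0,1]$ and gives violation at least $D/(2+2D)\ge\Gamma/(2+2\Gamma)$. For the staircase with $\Phi>\Lambda$, Section A.3 and compactness give $\Gamma>0$.

*Part 2.* If the interiors of the intervals meet, the floor is zero by Theorem 3. Otherwise, suppose that group 1's interval lies to the left of group 2's.

Let $\varphi$ be the affine map that sends the two posteriors of group 1 to the corresponding posteriors of group 2. With $f_z$ as in Example 4, a classifier looks fair exactly when $f_1=f_2\circ\varphi$. Put

$$d_0=\varphi(0),\qquad d_1=\varphi(1)-1,\qquad D=\max(|d_0|,|d_1|).$$

Let $L$ be the diameter of $\{0,1,d_0,1+d_1\}$. The only restriction on $f_2$ is that it maps these four points into $[0,1]$. Its largest possible absolute slope is $1/L$, so the largest violation is $D/L$.

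A posterior $s$ of group 1 satisfies $s\le1-g$ and $(1-s)d_0+sd_1=\varphi(s)-s\ge g$. In particular, $D\ge g$. For $g>0$ there are three cases.

- If $d_0,d_1\ge0$, then $L\le1+D$.
- If $d_0<0$, then $d_1\ge g+(1-s)|d_0|\ge g(1+|d_0|)$, and $L=1+|d_0|+d_1$.
- If $d_1<0$, then $d_0>0$. Here $L=1$ when $D\le1$, and $L\le2D$ otherwise.

In each case $D/L\ge g/(1+g)$. For $g=0$ this bound is trivial.

For the upper bound, let $s$ be the right endpoint of the first interval. Use the posteriors $(s-\varepsilon,s)$ and $(s+g,s+g+\varepsilon)$. Then $\varphi(t)=t+g+\varepsilon$, so $D/L\to g/(1+g)$ as $\varepsilon\to0$.

Under symmetric noise, the endpoints of group $z$'s interval have odds equal to its base odds times $\kappa_z^{\pm1}$. The odds of the two facing endpoints thus have ratio at most $\lambda=\Lambda/(\kappa_1\kappa_2)$. If the smaller odds are $x$, then

$$g\le\frac{(\lambda-1)x}{(1+x)(1+\lambda x)}\le\frac{\sqrt\lambda-1}{\sqrt\lambda+1}.$$

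Equality holds at disparity $\Lambda$ and $x=\lambda^{-1/2}$. Substituting into $g/(1+g)$ gives the formula. $\blacksquare$

### A.5 Proof for Theorem 8

*Part 1.* Assume the condition, and let $M(y,j)=u_G\max_z\pi_z(y)/\pi_z(j)$. The disparity bound gives

$$M\pi_z\le u_G(1+(K-1)\Lambda)\,\pi_z<\pi_z.$$

Hence $\rho(M)<1$ and $B=(I-M)^{-1}\ge0$. Since $B\ge MB$, (1) shows that the columns of $B$ lie in every $C_z$. Set

$$Q_z=J_z^{-1}B\operatorname{diag}\big((I-M)\pi_z\big).$$

This matrix is nonnegative, and $Q_z\mathbf 1=J_z^{-1}\pi_z=\mathbf 1$. Every $P_z$ is the column normalization of $B$, so the pre-processing is sound.

Conversely, if nothing is discarded, then $\pi_1=A_1\mathbf 1$. Under soundness this is a strictly positive combination of a basis contained in $C_G$, so it is interior to $C_G$. Take $\pi_G\propto(\Lambda,1,\dots,1)$ and all other base rates uniform. The strict form of (1) at $y=1$ is the stated condition.

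*Part 2.* Replace $J_z$ by the joint law of $Y$ and all $k$ labels, and $C_z$ by the cone of its columns. The attainable matrices $A_z$, and hence repairability, depend only on these cones. It remains to identify them.

If $u_z=0$, the cone is unchanged. Otherwise put $\lambda=(1-e_z)/u_z>1$. A label sequence containing class $y$ exactly $k_y$ times has likelihood vector proportional to $w=(\lambda^{k_y})_y$. Repeated use of $\lambda^i+\lambda^j\le\lambda^{i+j}+1$ gives

$$\min_yw_y\ge1,\qquad\sum_yw_y\le\lambda^k+K-1=1/u_z^{(k)}.$$

Every column therefore satisfies (1) with $u_z^{(k)}$ in place of $u_z$. The $K$ unanimous sequences give exactly the generators of that cone. The two cones coincide, and Theorem 5 applies.

*Part 3.* If $\Phi(u_1,u_G)<\Lambda$, every pair of groups $(1,z)$ is repairable by Theorem 5. Give each pair its own $K$ output labels, and let each example from group 1 choose a pair uniformly at random. A classifier then looks fair exactly when $r_z=r_1$ for all $z$ and all output classes.

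Otherwise, give groups 1 and $G$ the two-group staircase, and give every other group the base rates of group 1. By (1), $C_z\subseteq C_1$ for $z<G$.

Suppose every fair classifier looks fair. By (4), a label shared by two groups has the same posterior in both. The labels that group $G$ shares with other groups thus have posteriors in $C_1\cap C_G$. This convex cone has empty interior, so it is orthogonal to some $v$ with $\|v\|_\infty=1/2$. The classifier with $r_G=\frac12\mathbf 1+v$ and all other $r_z=\frac12\mathbf 1$ looks fair but is not fair. $\blacksquare$

### A.6 Proof for Theorem 9

*Sufficiency.* With $R$ from (6), put $B(z,z')=R(z,z')/\kappa_{z'}$. Every simple cycle of $B$ of length at most $K$ has product below one. This follows from the hypothesis, the cycle bound in Section A.3, and $\kappa_z>1$.

In a longer simple cycle, two edges attain their maxima in (6) at the same class. Exchanging the heads of these edges produces two shorter simple cycles whose combined product is at least as large. By induction, every simple cycle has product below one.

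Apply the scaling fact to $(1+\varepsilon)B$ for small $\varepsilon>0$. It gives $x>0$ with

$$x_{z'}\pi_{z'}(y)/\kappa_{z'}<x_z\pi_z(y)\qquad\text{for all }y,z,z'.$$

Let $b_y=\min_zx_z\pi_z(y)$. Fix $z$ and put $w_y=b_y/\pi_z(y)$. Then $w_y\in(x_z/\kappa_z,\,x_z]$ for every $y$.

Let $q=T_z^{-1}w=J_z^{-1}b$, with smallest entry $q_i$ and largest entry $q_j$. The diagonal bound on $T_z$ gives

$$w_i\le(1-e_z)q_i+e_zq_j,\qquad w_j\ge(1-e_z)q_j+e_zq_i.$$

Therefore $0<(1-e_z)w_i-e_zw_j\le(1-2e_z)q_i$. So $q>0$, and $b$ is interior to every cone.

*Necessity.* Renumber the groups so that $S=\{1,\dots,\ell\}$. For $z\le\ell$, let $\pi_z(y)$ be proportional to $\Lambda$ when $y\le z$ and to 1 otherwise. Let $T_z$ swap classes $z$ and $z+1$ with probability $e_z$, where $\ell+1$ is read as 1. Give the remaining groups base rates $\pi_\ell$ and no noise.

A common interior point $b$ must satisfy

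$$\kappa_z\,\frac{b_z}{b_{z+1}}>\frac{\pi_z(z)}{\pi_z(z+1)}\qquad(z\le\ell).$$

The right side is $\Lambda$ for $z<\ell$ and 1 for $z=\ell$. Multiplying these inequalities gives $\prod_{z\in S}\kappa_z>\Lambda^{\ell-1}$. $\blacksquare$

### A.7 Proof for Proposition 10

The columns of $P_z-P$ sum to zero and $r_z\in[0,1]^K$, so every entry of $r_z^\top(P_z-P)$ has absolute value at most $\eta/2$. By (4), every entry of $(r_z-r_{z'})^\top P$ has absolute value at most $\delta+\eta$. Multiplying on the right by $P^{-1}$ proves the claim. $\blacksquare$
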